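\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\HH{\mathbb{H}}
\def\Q{\mathcal{Q}}
\def\En{\mathcal{E}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Wasserstein Gradient Flow of the Importance-Weighted Evidence Lower Bound: Sharp Rates and Mode Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein gradient flow of the evidence lower bound (ELBO) is the Langevin diffusion, whose convergence is well understood.
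For the importance-weighted ELBO (IW-ELBO) with $K$ samples, the Wasserstein gradient was computed recently, but its flow has not been analyzed.
We study this flow in continuous time over unrestricted densities, from initializations whose ratio to the posterior is bounded.
It is a nonlinear Fokker--Planck equation driven by the importance-resampled law. It is well posed and converges for every positive $C^1$ posterior.
We prove that the squared gradient norm dominates the cubed total variation error of the resampled law. For every such posterior, the best constant is $K$ times the spectral gap, up to universal factors.
Under a log-Sobolev inequality with constant $\lambda$, and from initial Kullback--Leibler (KL) divergence $H\ge1$, the KL error of the resampled law averaged over $[0,T]$ is $O\big(\frac{H}{\lambda T}\min\{1,\frac{\log(1+\lambda KT)}{K}\}\big)$ in every dimension.
For large $H$, this order is attained for every $K$ and $T$.
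These gains have a price.
For $K\ge2$, no exponential rate holds uniformly over initializations.
Moreover, there are bimodal posteriors and initializations for which the ELBO flow converges in time $O(\log K)$, whereas the IW-ELBO flow misses a mode for a time of order $2^K/K$, even after resampling.
\end{abstract}

\section{Introduction}

Variational inference (VI) approximates a posterior by maximizing the evidence lower bound (ELBO).
When the maximization is carried out over all densities in the Wasserstein metric, the resulting Wasserstein gradient flow (WGF) is the law of the Langevin diffusion \citep{JKO}.
Its speed is therefore governed by the Poincar\'e and log-Sobolev constants of the posterior \citep{OV,BGL}.
This theory is the model for the guarantees now available for Gaussian VI in the Bures-Wasserstein (BW) space \citep{Lambert,Diao}.

The importance-weighted ELBO (IW-ELBO) of \citet{Burda} uses $K$ samples to tighten the ELBO.
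The approximation it fits is the law obtained by drawing $K$ samples from the variational density and resampling one of them by weight \citep{Cremer,DS}.
A tighter bound need not be easier to optimize, as \citet{Rainforth} showed for Euclidean gradient estimators.
\citet{JMT} derived the Wasserstein gradient of the IW-ELBO and proved that the signal-to-noise ratio of its estimator improves with $K$.
They argued that it promotes mass covering, and they named convergence and geometries beyond the BW space as open directions.

Their formula raises three questions.
Does the associated flow converge?
What does a larger $K$ do to its speed?
Does it find modes more reliably than the ELBO flow?
We answer these questions in the full Wasserstein space.
Throughout, gradients are exact, time is continuous, the posterior has a positive $C^1$ density, and the initial density has a bounded ratio to the posterior.
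The size of that bound enters none of our rates.

\paragraph{Resampling Identity and Global Convergence}
The WGF of the IW-ELBO is the Fokker--Planck equation with the resampled law on its right-hand side.
It has a unique solution, and this solution converges to the posterior (Theorem~\ref{thm:flow}).

\paragraph{Importance-Weighted Poincar\'e Inequality}
The squared norm of the Wasserstein gradient dominates the cubed total variation error of the resampled law.
For every posterior and every $K$, the best constant lies between $K\lambda_{\mathrm P}/128$ and $384K\lambda_{\mathrm P}$, where $\lambda_{\mathrm P}$ is the spectral gap (Theorem~\ref{thm:poincare}).
In this sense importance weighting multiplies the spectral gap by $K$, and by no more.

\paragraph{Sharp Dimension-Free Rate}
Suppose that a log-Sobolev inequality holds with constant $\lambda$ and that the initial Kullback--Leibler (KL) divergence is $H\ge1$.
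Then the time-averaged KL error of the resampled law is at most of order
\[
\frac{H}{\lambda T}\min\Big\{1,\frac{\log(1+\lambda KT)}{K}\Big\}.
\]
A Gaussian posterior attains this order for all $K$ and $T$ when $H$ is large (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
The weights may have infinite variance, and they may be collapsed onto a single sample.

\paragraph{Mode Loss}
For a particular initialization, importance weighting can be very harmful.
On a mixture of two Gaussians with separation of order $\sqrt K$, it raises the time needed to find both modes from $O(\log K)$ to $\Omega(2^K/K)$ (Theorem~\ref{thm:mode}).

To our knowledge, no convergence result for this flow was available for any $K\ge2$.
For $K=1$, \citet{GLWY} bound the total variation distance by the Fisher information under a Poincar\'e inequality.
The formal limit $K\to\infty$, after rescaling time, is the weighted ultrafast diffusion studied by \citet{IPS}, \citet{FI} and \citet{HT}.
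Those works concern the limit equation, which has neither a sample size nor a resampled law.
Time changes of Langevin dynamics with a prescribed speed function are studied by \citet{ERY} and \citet{BV}. In our setting, the speed depends nonlocally on the current law.
The slowness of standard Wasserstein flows on multimodal targets is discussed by \citet{McBride}.
A gain linear in the number of replicas is familiar from parallel replica dynamics \citep{Voter}, where it rests on exponentially distributed exit times.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes.
All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setup and Notation}
The posterior is $\pi(z)=p(z\mid x)=e^{-V(z)}$, with $V\in C^1(\R^d)$.
We write $\mu[f]=\int f\,d\mu$. The variance $\Var$ and the entropy $\Ent(g)=\pi[g\log g]-\pi[g]\log\pi[g]$ are taken under $\pi$.
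Let $\HH$ be the Sobolev space of functions $f$ with $f,|\nabla f|\in L^2(\pi)$, and let $\HH^*$ be its dual.
Set
\[
\En(f,g)=\pi[\nabla f\cdot\nabla g],\qquad \En(f)=\En(f,f),\qquad \mathcal Lf=\Delta f-\nabla V\cdot\nabla f.
\]
Let $\Q$ be the set of probability densities $q$ for which $u=q/\pi$ is bounded. We allow $u$ to vanish.
The distance $\TV$ takes values in $[0,1]$.
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\subsection{Importance-Weighted ELBO and Resampling}

For $q\in\Q$, let $w=\pi/q=1/u$. Draw $z_1,\dots,z_K$ independently from $q$, and put $S_n=\sum_{i\le n}w(z_i)$.
The gap of the IW-ELBO is
\[
D_K(q):=\log p(x)-\operatorname{IW-ELBO}_K(q)=\E\log(K/S_K).
\]
The \emph{resampled law} $R_Kq$ is the law of the sample obtained by selecting $z_i$ with probability $w(z_i)/S_K$.
It satisfies \citep{Burda,Cremer,DS}
\begin{equation}\label{eq:sandwich}
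\KL(R_Kq\,\|\,\pi)\le D_K(q)\le \KL(q\,\|\,\pi).
\end{equation}

\subsection{Wasserstein Gradient and Functional Inequalities}

The Wasserstein gradient of the IW-ELBO is $K$ times the coordinatewise gradient in Proposition~1 of \citet{JMT}. On $\{q>0\}$ it equals
\begin{equation}\label{eq:grad}
G_K[q](z)=K\,\E\bigg[\Big(\frac{w(z)}{w(z)+S_{K-1}}\Big)^2\bigg]\nabla\log w(z).
\end{equation}
We denote its squared norm by $I_K(q):=\int|G_K[q]|^2\,dq$.
Neither $R_Kq$ nor $G_K[q]$ depends on the normalizing constant of $\pi$.

The spectral gap $\lambda_{\mathrm P}\ge0$ is the largest constant such that $\lambda_{\mathrm P}\Var(f)\le\En(f)$ on $\HH$.
The log-Sobolev inequality $\mathrm{LSI}(\lambda)$, for $\lambda>0$, states that $\frac\lambda2\Ent(f^2)\le\En(f)$ on $\HH$.
It implies $\lambda_{\mathrm P}\ge\lambda$, and it holds when $V$ is $\lambda$-strongly convex.
Under $\mathrm{LSI}(\lambda)$, the KL divergence decays along the ELBO flow by the factor $e^{-2\lambda t}$ \citep{BGL}.

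\section{Wasserstein Gradient Flow of IW-ELBO}\label{sec:main}

\subsection{Resampling Identity and Global Convergence}

The resampled law and the gradient are both determined by the concave function
\[
\Phi_q(v):=K\,\E\Big[\frac{v}{1+vS_{K-1}}\Big],\qquad v\ge0.
\]

\begin{proposition}[Resampling Identity]\label{prop:identity}
For $q\in\Q$, we have $R_Kq=\Phi_q(u)\,\pi$. If in addition $u\in\HH$, then
\[
q\,G_K[q]=-\pi\,\nabla\Phi_q(u)
\qquad\text{and}\qquad
I_K(q)=\pi\Big[\Phi_q'(u)^2\,\frac{|\nabla u|^2}{u}\,1_{u>0}\Big].
\]
\end{proposition}

Write $u_t=q_t/\pi$, $\nu_t=R_Kq_t$ and $r_t=\nu_t/\pi=\Phi_{q_t}(u_t)$.
The WGF $\partial_tq_t+\nabla\cdot(q_tG_K[q_t])=0$ then becomes
\begin{equation}\label{eq:flow}
\partial_tq_t=\Delta\nu_t+\nabla\cdot(\nu_t\nabla V).
\end{equation}
A \emph{solution} is a curve of probability densities such that $u$ is bounded, $u\in L^2(0,T;\HH)$ and $\partial_tu\in L^2(0,T;\HH^*)$ for all $T$, and
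\begin{equation}\label{eq:weak}
\langle\partial_tu_t,f\rangle=-\En(r_t,f)\qquad\text{for almost every $t$ and all }f\in\HH.
\end{equation}
For such a curve, $t\mapsto u_t$ is continuous in $L^2(\pi)$.

\begin{theorem}[Global Convergence]\label{thm:flow}
For every $K\ge1$ and $q_0\in\Q$, equation \eqref{eq:flow} has a unique solution started at $q_0$.
It satisfies $u_t\le\|u_0\|_\infty$ and
\begin{equation}\label{eq:energy}
D_K(q_T)+\int_0^TI_K(q_t)\,dt=D_K(q_0).
\end{equation}
Moreover, $\KL(q_t\,\|\,\pi)\to0$ as $t\to\infty$.
\end{theorem}

From now on, $q_t$ denotes this solution.

\begin{remark}[The Clock]\label{rem:clock}
Formally, \eqref{eq:flow} describes a Langevin diffusion run at the local speed $\nu_t/q_t$.
This speed has mean one under $q_t$ and is at most $K$.
The flow therefore reallocates a fixed amount of Langevin time to the samples with the largest weights.
If the coordinatewise gradient is used instead of \eqref{eq:grad}, all times below are multiplied by $K$.
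Our results describe the objective and its flow, and we do not claim a $K$-fold saving in computation.
\end{remark}

\subsection{Importance-Weighted Poincar\'e Inequality}

The next result says how accurate an approximately stationary point must be, regardless of the algorithm that found it.

\begin{theorem}\label{thm:poincare}
Let $\Lambda_K$ be the largest constant such that
\[
\Lambda_K\,\TV(R_Kq,\pi)^3\le I_K(q)\qquad\text{for all $q\in\Q$ with $u\in\HH$.}
\]
Then, for every $K\ge1$,
\[
\frac{K\lambda_{\mathrm P}}{128}\le\Lambda_K\le384\,K\lambda_{\mathrm P}.
\]
If the exponent $3$ is replaced by a smaller one, the best constant is $o(K)$ as $K\to\infty$.
\end{theorem}

\begin{corollary}\label{cor:mixing}
Assume $\lambda_{\mathrm P}>0$. For all $K\ge1$ and $q_0\in\Q$,
\[
\int_0^\infty\TV(\nu_t,\pi)^3\,dt\le\frac{128\,D_K(q_0)}{K\lambda_{\mathrm P}}.
\]
Conversely, there is a $q_0\in\Q$, not depending on $K$, such that $\TV(\nu_t,\pi)\ge\frac12-13K\lambda_{\mathrm P}t$ for all $K$ and $t$.
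\end{corollary}

For the latter initialization, the first time at which the error drops to $1/4$ lies between $c/(K\lambda_{\mathrm P})$ and $C\,\KL(q_0\|\pi)/(K\lambda_{\mathrm P})$.
The factor $K$ is thus the correct one for each individual posterior with a spectral gap.

\subsection{Sharp Convergence Rate under a Log-Sobolev Inequality}

\begin{theorem}\label{thm:rate}
Assume $\mathrm{LSI}(\lambda)$. Let $q_0\in\Q$ and $H=\max\{1,\KL(q_0\,\|\,\pi)\}$.
For all $K\ge1$ and $T>0$,
\begin{align}
\frac1T\int_0^T\KL(\nu_t\,\|\,\pi)\,dt&\le\frac{CH}{\lambda T}\,\min\Big\{1,\frac{\log(1+\lambda KT)}{K}\Big\},\label{eq:average}\\
\KL(\nu_T\,\|\,\pi)\le D_K(q_T)&\le\frac{CH}{1+\lambda KT}+\frac{C}{\min\{K,\log(2+\lambda KT)\}}.\label{eq:last}
\end{align}
\end{theorem}

By convexity, \eqref{eq:average} also bounds the KL error of a sample drawn from $\nu_t$ at a uniformly random time.
If $\lambda I\preceq\nabla^2V\preceq LI$ and $z^*$ is the mode, then $q_0=\mathcal N(z^*,L^{-1}I)$ belongs to $\Q$ and has $H\le1+\frac d2\log(L/\lambda)$.

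For $K=1$, one compares the objective with its dissipation and obtains exponential decay.
Part (b) of the next theorem rules out that conclusion for $K\ge2$.
Our proof instead follows, for each $\delta$, the level of $u_t$ below which a fraction $\delta$ of the mass lies.
Up to a controlled loss of mass, the logarithm of this level contracts at a rate of order $\lambda K(1-\delta)^{K-1}$ (Lemma~\ref{lem:level}).

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $d=1$ and $\pi=\mathcal N(0,1/\lambda)$.
\begin{enumerate}
\item[(a)] For all $K\ge1$ and $T>0$, and all sufficiently large $H$, there is a $q_0\in\Q$ with $\KL(q_0\,\|\,\pi)=H$ and
\[
\frac1T\int_0^T\KL(\nu_t\,\|\,\pi)\,dt\ge\frac{cH}{\lambda T}\,\min\Big\{1,\frac{\log(1+\lambda KT)}{K}\Big\}.
\]
\item[(b)] For all $K\ge2$ and $T>0$, there are $q_0\in\Q$ with $\KL(q_0\,\|\,\pi)$ arbitrarily large and
\[
\KL(\nu_T\,\|\,\pi)\ge\frac{\KL(q_0\,\|\,\pi)}{120\,(1+\lambda KT)}.
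\]
\item[(c)] For all $K\ge1$, there is a $q_0\in\Q$ with $\KL(q_0\,\|\,\pi)\le CK$ such that $\TV(q_t,\pi)\ge1/4$ for all $t\le c\,2^K/\lambda$.
\end{enumerate}
\end{theorem}

Part (a) shows that \eqref{eq:average} is sharp, and part (b) shows that the first term of \eqref{eq:last} is sharp.
Part (c) shows that resampling is essential, since the variational density itself can stay wrong for an exponentially long time.

\begin{remark}[Comparison with Resampling after the ELBO Flow]
Let $\pi=\mathcal N(0,1)$ and let $q_0$ be $\pi$ conditioned on $[R,\infty)$, so that $H\sim R^2/2$.
Up to time $1$, the ELBO flow is an Ornstein--Uhlenbeck process that gives mass at most $e^{-R^2/(8e^2)}$ to $(-\infty,R/(2e)]$.
Since $R_Kq\le Kq$, resampling from it requires $K\ge e^{cH}$, in line with \citet{CD}.
Over the same time interval, the IW-ELBO flow has average KL error at most $\varepsilon$ once $K/\log(1+K)\ge CH/\varepsilon$.
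\end{remark}

\subsection{Mode Loss along the Flow}

\citet[Remark~2]{JMT} interpret the squared weight in \eqref{eq:grad} as a mass-covering mechanism.
By Remark~\ref{rem:clock}, it can also act in the opposite direction.
Samples that have reached one mode hold nearly all the weight, so the samples still traveling toward another mode almost stop.

\begin{theorem}[Mode Loss]\label{thm:mode}
For $K\ge1$, let $R=4\sqrt K$ and
\[
\pi=\tfrac12\mathcal N(-R,1)+\tfrac12\mathcal N(R,1),\qquad
q_0=\tfrac12\mathrm{Unif}[-R-1,-R]+\tfrac12\mathrm{Unif}[4R,4R+1].
\]
The ELBO flow $\tilde q_t$ started at $q_0$ satisfies $\sup_{t\ge\log(16K)}\TV(\tilde q_t,\pi)\to0$ as $K\to\infty$.
The IW-ELBO flow with $K$ samples, started at the same $q_0$, satisfies
\[
\nu_t\big([R/2,2R]\big)\le CK2^{-K}t\qquad\text{for all }t\ge0,
\]
although $\pi([R/2,2R])\to1/2$.
\end{theorem}

This is consistent with Corollary~\ref{cor:mixing}, because $\lambda_{\mathrm P}$ is exponentially small here.
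Importance weighting improves the worst-case guarantee, but it can destroy the benefit of a good initialization.

\section{Conclusion}\label{sec:conclusion}

The Wasserstein gradient of the IW-ELBO generates a Fokker--Planck equation driven by the resampled law.
For initializations with bounded density ratio, this flow converges globally.
Under a Poincar\'e or log-Sobolev inequality, the worst-case time-averaged error of its resampled law improves by a factor of $K$, up to a logarithm that is necessary in the KL bound.
The same mechanism slows the variational density itself and can delay the discovery of a mode exponentially.

Three questions remain open.
The first is to find a discretization with an estimated density that retains these rates.
The second is to determine which of the results survive projection onto Gaussians or Gaussian mixtures.
The third is the exact final-time rate, since we have not shown that the second term of \eqref{eq:last} is necessary.

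\begin{thebibliography}{99}\small

\bibitem[Bakry et~al.(2014)]{BGL} Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Bertazzi and Vasdekis(2025)]{BV} Bertazzi, A. and Vasdekis, G. (2025). Sampling with time-changed Markov processes. arXiv:2501.15155.

\bibitem[Burda et~al.(2016)]{Burda} Burda, Y., Grosse, R., and Salakhutdinov, R. (2016). Importance weighted autoencoders. \emph{ICLR}.

\bibitem[Chatterjee and Diaconis(2018)]{CD} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28.

\bibitem[Cremer et~al.(2017)]{Cremer} Cremer, C., Morris, Q., and Duvenaud, D. (2017). Reinterpreting importance-weighted autoencoders. \emph{ICLR Workshop}.

\bibitem[Diao et~al.(2023)]{Diao} Diao, M., Balasubramanian, K., Chewi, S., and Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures-Wasserstein space. \emph{ICML}.

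\bibitem[Domke and Sheldon(2018)]{DS} Domke, J. and Sheldon, D. (2018). Importance weighting and variational inference. \emph{NeurIPS}.

\bibitem[Engquist et~al.(2024)]{ERY} Engquist, B., Ren, K., and Yang, Y. (2024). Sampling with adaptive variance for multimodal distributions. arXiv:2411.15220.

\bibitem[Fathi and Iacobelli(2025)]{FI} Fathi, M. and Iacobelli, M. (2025). Exponential convergence for ultrafast diffusion equations with log-concave weights. arXiv:2507.13060.

\bibitem[Gross(1975)]{Gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97.

\bibitem[Guillin et~al.(2009)]{GLWY} Guillin, A., L\'eonard, C., Wu, L., and Yao, N. (2009). Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields}, 144.

\bibitem[Huang and Tong(2025)]{HT} Huang, Y.~C. and Tong, X. (2025). On the exponential convergence to equilibrium for ultrafast diffusion equations. arXiv:2509.07382.

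\bibitem[Iacobelli et~al.(2019)]{IPS} Iacobelli, M., Patacchini, F., and Santambrogio, F. (2019). Weighted ultrafast diffusion equations: from well-posedness to long-time behaviour. \emph{Arch. Ration. Mech. Anal.}, 232.

\bibitem[Jiang et~al.(2026)]{JMT} Jiang, P., Matsubara, T., and Tran, M.-N. (2026). Bures-Wasserstein importance-weighted evidence lower bound: exposition and applications. arXiv:2602.04272.

\bibitem[Jordan et~al.(1998)]{JKO} Jordan, R., Kinderlehrer, D., and Otto, F. (1998). The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29.

\bibitem[Lambert et~al.(2022)]{Lambert} Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. \emph{NeurIPS}.

\bibitem[Maz'ya(2011)]{Mazya} Maz'ya, V. (2011). \emph{Sobolev Spaces}, 2nd edition. Springer.

\bibitem[McBride et~al.(2026)]{McBride} McBride, D., Khandagale, P., Garcia-Cardona, C., and Lin, Y.~T. (2026). Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081.

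\bibitem[Otto and Villani(2000)]{OV} Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173.

\bibitem[Rainforth et~al.(2018)]{Rainforth} Rainforth, T., Kosiorek, A., Le, T.~A., Maddison, C., Igl, M., Wood, F., and Teh, Y.~W. (2018). Tighter variational bounds are not necessarily better. \emph{ICML}.

\bibitem[Talagrand(1996)]{Talagrand} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6.

\bibitem[V\'azquez(2007)]{Vazquez} V\'azquez, J.~L. (2007). \emph{The Porous Medium Equation}. Oxford University Press.

\bibitem[Voter(1998)]{Voter} Voter, A.~F. (1998). Parallel replica method for dynamics of infrequent events. \emph{Phys. Rev. B}, 57.

\end{thebibliography}

\clearpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

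\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:identity} and Auxiliary Facts}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
By symmetry among the $K$ samples,
\[
R_Kq=Kq\,\E\Big[\frac{w}{w+S_{K-1}}\Big]=\Phi_q(u)\,\pi.
\]
Since $\Phi_q'(v)=K\E(1+vS_{K-1})^{-2}$, formula \eqref{eq:grad} reads $G_K[q]=-\Phi_q'(u)\nabla u/u$.
The remaining claims follow, because $\nabla u=0$ almost everywhere on $\{u=0\}$.
\end{proof}

Put $b(v)=1/(1+Kv)$.
Jensen's inequality and $\E S_{K-1}\le K$ give
\begin{equation}\label{eq:basic}
1-b(v)\le\Phi_q(v)\le Kv,\qquad Kb(v)^2\le\Phi_q'(v)\le K,\qquad|\Phi_q''(v)|\le2K^2.
\end{equation}
If $u\le M$, then $S_{K-1}\ge(K-1)/M$, and hence
\begin{equation}\label{eq:bounded}
\Phi_q(M)\le M,\qquad\Phi_q'(v)\le K\big(1+(K-1)v/M\big)^{-2}.
\end{equation}

For $s>0$, let $F_s(v)=ve^{-s/v}$, with $F_s(0)=0$.
Then $0\le F_s'\le1$ and $F_s''(v)=s^2v^{-3}e^{-s/v}$.
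The Laplace transform of a weight is $\phi_q(s):=q[e^{-sw}]=\pi[F_s(u)]$.
The Laplace representations of $1/y$, $1/y^2$ and $\log y$ yield
\begin{gather}
\Phi_q(v)=K\int_0^\infty e^{-s/v}\phi_q(s)^{K-1}ds,\qquad
\Phi_q'(v)=K\int_0^\infty ye^{-y}\phi_q(yv)^{K-1}dy,\label{eq:laplace}\\
D_K(q)=\int_0^\infty\big(\phi_q(s)^K-e^{-Ks}\big)\frac{ds}{s}.\label{eq:frullani}
\end{gather}
Splitting the first integral in \eqref{eq:laplace} at a point $s$ gives $\Phi_q=\Phi_q^{\le s}+\Phi_q^{>s}$.
Because $-\phi_q'(s)=\pi[e^{-s/u}]$, we have
\begin{equation}\label{eq:split}
\Phi_q^{\le s}\le Ks,\qquad\pi\big[\Phi_q^{>s}(u)\big]=\phi_q(s)^K.
\end{equation}
Along the flow, we abbreviate $\Phi_t=\Phi_{q_t}$ and $\phi_t=\phi_{q_t}$.

We use the standard chain rule, which follows by mollifying in time.
If $y\in L^2(0,T;\HH)$, $\partial_ty\in L^2(0,T;\HH^*)$ and $F'$ is Lipschitz, then $\pi[F(y_t)]$ is absolutely continuous with derivative $\langle\partial_ty_t,F'(y_t)\rangle$.
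For a solution, and for $F'$ also piecewise $C^1$, this gives
\begin{equation}\label{eq:chain}
\frac{d}{dt}\pi[F(u_t)]=-\pi\big[F''(u_t)\,\Phi_t'(u_t)\,|\nabla u_t|^2\big].
\end{equation}
By uniform approximation, $\pi[F(u_t)]$ is nonincreasing for every continuous convex $F$.
In particular, $\phi_t(s)$ is nonincreasing in $t$.

\subsection{Proof of Theorem~\ref{thm:flow}}

\begin{proof}
\emph{Existence.}
Let $M=\|u_0\|_\infty$ and $a_0=Kb(M)^2$, and fix a step $\eta>0$.
Suppose that $0\le u^n\le M$ and $\pi[u^n]=1$, starting from $u^0=u_0$.
Put $a^n=\Phi'_{u^n\pi}(u^n)\in[a_0,K]$.
The Lax--Milgram theorem gives $u^{n+1}\in\HH$ such that
\[
\pi[(u^{n+1}-u^n)f]+\eta\,\pi[a^n\nabla u^{n+1}\cdot\nabla f]=0\qquad\text{for all }f\in\HH.
\]
Testing with $1$, $(u^{n+1}-M)_+$ and $(u^{n+1})_-$ shows that $\pi[u^{n+1}]=1$ and $0\le u^{n+1}\le M$.
Testing with $u^{n+1}$ and summing gives
\[
\sum_n\|u^{n+1}-u^n\|_{L^2(\pi)}^2+2a_0\eta\sum_n\En(u^{n+1})\le M^2.
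\]
Thus the interpolant equal to $u^{n+1}$ on $(n\eta,(n+1)\eta]$ is bounded in $L^2(0,T;\HH)$.
The piecewise linear interpolant has a time derivative bounded in $L^2(0,T;\HH^*)$.
These two interpolants, and the one equal to $u^n$, differ by $O(\sqrt\eta)$ in $L^2(dt\otimes\pi)$.

Apply the Aubin--Lions lemma on products of $[\epsilon,T]$ with balls, and use the uniform bound $M$ outside them.
Along a subsequence, all three interpolants converge in $L^2([0,T]\times\R^d,dt\otimes\pi)$, for every $T$, to a common limit $u$.
By \eqref{eq:laplace} and $|F_s'|\le1$,
\[
\sup_v|\Phi_q'(v)-\Phi_{\tilde q}'(v)|\le K^2\|u-\tilde u\|_{L^1(\pi)}\qquad\text{for all }q,\tilde q\in\Q.
\]
Together with $|\Phi_q''|\le2K^2$, this shows that the coefficients $a^n$ converge boundedly and in measure to $\Phi_t'(u_t)$.
The gradients and time derivatives converge weakly.
Hence $u$ satisfies \eqref{eq:weak}, has initial value $u_0$, and lies in $[0,M]$.

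\emph{Uniqueness.}
We adapt the dual-norm argument for filtration equations \citep{Vazquez}.
Let $u$ and $\tilde u$ be solutions with the same initial value, and enlarge $M$ so that it bounds both.
Put $\zeta=u-\tilde u$. Let $g\in\HH$ solve $\pi[gf]+\En(g,f)=\pi[\zeta f]$ for all $f\in\HH$, so that $\|g\|_\HH=\|\zeta\|_{\HH^*}$.
Then
\[
\frac12\frac d{dt}\|\zeta\|_{\HH^*}^2=-\En(r-\tilde r,g)=-\pi[(r-\tilde r)(\zeta-g)].
\]
We can write $r-\tilde r=a\zeta+(\Phi_q-\Phi_{\tilde q})(\tilde u)$, where the function $a$ takes values in $[a_0,K]$.

Write $\phi_q^{K-1}-\phi_{\tilde q}^{K-1}=\gamma\,(\phi_q-\phi_{\tilde q})$ with $0\le\gamma(s)\le K$.
For fixed $v\le M$, \eqref{eq:laplace} gives $\Phi_q(v)-\Phi_{\tilde q}(v)=\pi[\zeta k]$, where
\[
k=K\int_0^1\!\!\int_0^\infty e^{-s/v}\gamma(s)\,F_s'(\tilde u+\alpha\zeta)\,ds\,d\alpha.
\]
We have $|k|\le K^2M$. Since $\int_0^\infty F_s''\,ds\le2$, we also have $|\nabla k|\le2K^2(|\nabla u|+|\nabla\tilde u|)$.
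Therefore
\[
\sup_{v\le M}|\Phi_q(v)-\Phi_{\tilde q}(v)|\le\ell(t)\|\zeta\|_{\HH^*}
\]
for some $\ell\in L^2(0,T)$. It follows that
\[
\frac12\frac d{dt}\|\zeta\|_{\HH^*}^2\le-a_0\|\zeta\|_{L^2(\pi)}^2+(K+\ell)\|\zeta\|_{L^2(\pi)}\|\zeta\|_{\HH^*}+\ell\,\|\zeta\|_{\HH^*}^2.
\]
Young's inequality and Gronwall's lemma give $\zeta=0$.

\emph{Energy identity.}
Apply \eqref{eq:chain} to $F_s$ and substitute in \eqref{eq:frullani}.
By Tonelli's theorem,
\[
D_K(q_0)-D_K(q_T)=\int_0^T\pi\Big[\Phi_t'(u_t)|\nabla u_t|^2\,K\!\int_0^\infty\frac{s}{u_t^3}e^{-s/u_t}\phi_t(s)^{K-1}ds\Big]dt.
\]
By \eqref{eq:laplace}, $K$ times the inner integral equals $\Phi_t'(u_t)/u_t$ on $\{u_t>0\}$. This proves \eqref{eq:energy}.

\emph{Convergence.}
Taking $F(v)=v^2$ in \eqref{eq:chain} gives $\int_0^\infty\En(u_t)\,dt<\infty$.
Hence $\En(u_{t_n})\to0$ along some sequence $t_n\to\infty$.
The Poincar\'e inequality on balls and the bound $u_t\le M$ imply $\Var(u_{t_n})\to0$.
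Since $\Var(u_t)$ is nonincreasing and dominates $\KL(q_t\|\pi)$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poincare} and Corollary~\ref{cor:mixing}}

The following lemma is the dyadic truncation argument of \citet{Mazya}.

\begin{lemma}\label{lem:mazya}
For every $\lambda'>\lambda_{\mathrm P}$, there is an $f\in\HH$ with $0\le f\le1$, $\pi(f=0)\ge1/2$ and $\En(f)<12\lambda'\,\pi(f=1)$.
\end{lemma}

\begin{proof}
Choose $\varphi$ with median zero and $\En(\varphi)<\lambda'\Var(\varphi)\le\lambda'\pi[\varphi^2]$.
One of $g=\varphi_\pm$ satisfies $\En(g)<\lambda'\pi[g^2]$.
For $j\in\mathbb Z$, put $f_j=\min\{(2^{-j}g-1)_+,1\}$.
Then $\sum_j4^j\En(f_j)=\En(g)$ and $\sum_j4^j1_{f_j=1}\ge g^2/12$.
So some $f_j$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
\emph{Lower bound on $\Lambda_K$.}
Write $\Phi=\Phi_q$, $r=\Phi(u)$ and $\varepsilon=\TV(R_Kq,\pi)=\pi[(1-r)_+]$.
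We may assume that $\varepsilon>0$ and $I_K(q)<\infty$.
Since $\Phi(0)=0$ and $\pi[r]=1$, there is a $v_*$ with $\Phi(v_*)=1-\varepsilon/2$.
By \eqref{eq:basic}, $v_*\le2/(K\varepsilon)$.
Define
\[
g=\int_{v_*}^{u}\frac{\Phi'(v)}{\sqrt v}\,dv.
\]
Replacing $u$ by $\max\{u,\epsilon\}$ and letting $\epsilon\to0$ shows that $g\in\HH$ and $\En(g)=I_K(q)$.
We bound both $\pi[g_-^2]$ and $\pi[g_+^2]$ from below.

First, $g_-\ge(1-\varepsilon/2-r)_+/\sqrt{v_*}$, and the numerator has mean at least $\varepsilon/2$.
Hence $\pi[g_-^2]\ge K\varepsilon^3/8$.

Next, choose $s>0$ such that $\mu:=\pi[u\wedge s]=\min\{1,4/(K\varepsilon)\}$. We claim that
\begin{equation}\label{eq:truncate}
\pi[\Phi(u)-\Phi(u\wedge s)]\le\varepsilon/4.
\end{equation}
If $\mu=1$, the left side vanishes.
Otherwise, write $w_i=w(z_i)$. The left side equals
\[
K\,\E\Big[\frac{w_K}{S_K}\cdot\frac{(1-sw_K)_+}{1+sS_{K-1}}\Big]
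\le K\,\E\Big[\frac{w_K}{S_K}\cdot\frac1{1+sS_K}\Big]=\E\frac1{1+sS_K}.
\]
The variables $X_i=\min\{sw_i,1\}$ are independent with mean $\mu$, and $y^{X_i}\le1-X_i+X_iy$ for $y\in[0,1]$.
Therefore
\[
\E\frac1{1+sS_K}\le\int_0^1\E\,y^{\sum_iX_i}\,dy\le\int_0^1(1-\mu+\mu y)^K\,dy\le\frac1{K\mu}=\frac\varepsilon4,
\]
which proves \eqref{eq:truncate}.

It follows that $\Phi(u\wedge s)-\Phi(v_*)$ has mean at least $\varepsilon/4$.
This function is at most $\sqrt{u\wedge s}\;g_+$.
The Cauchy--Schwarz inequality gives
\[
\pi[g_+^2]\ge\frac{\varepsilon^2}{16\mu}\ge\frac{K\varepsilon^3}{64}.
\]
One of $g_\pm$ vanishes on a set of measure at least $1/2$, so its variance is at least half of its second moment.
The Poincar\'e inequality for that function yields $I_K(q)\ge\lambda_{\mathrm P}K\varepsilon^3/128$.

\emph{Upper bound on $\Lambda_K$.}
Take $f$ from Lemma~\ref{lem:mazya}, and define $y\in[f^2/K,1]$ by
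\[
f^2=\frac{Ky}{1+(K-1)y}.
\]
Let $Z=\pi[y]\ge\pi(f=1)$ and $u=y/Z$.
Applying \eqref{eq:bounded} with $M=1/Z$ gives $\Phi_q'(u)|\nabla u|\le|\nabla f^2|/Z$.
Since $u\ge f^2/(KZ)$, we obtain
\[
I_K(q)\le4K\En(f)/Z\le48K\lambda'.
\]
On the other hand, $R_Kq$ vanishes on $\{f=0\}$, so $\TV(R_Kq,\pi)\ge1/2$.
Hence $\Lambda_K\le384K\lambda'$. Now let $\lambda'\downarrow\lambda_{\mathrm P}$.

\emph{The exponent.}
Fix $q$ with $u\in\HH$ nonconstant and bounded away from $0$ and $\infty$.
By \eqref{eq:basic} and \eqref{eq:bounded}, $\Phi_q'$ is of exact order $1/K$ on the range of $u$.
So $I_K(q)=O(K^{-2})$ and $\TV(R_Kq,\pi)=\Omega(K^{-1})$.
With exponent $\alpha<3$, the best constant is therefore $O(K^{\alpha-2})=o(K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixing}]
The first claim follows from \eqref{eq:energy} and Theorem~\ref{thm:poincare}.

For the second, apply Lemma~\ref{lem:mazya} with $\lambda'=13\lambda_{\mathrm P}/12$.
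Put $E_0=\{f=0\}$, $E_1=\{f=1\}$, $M=1/\pi(E_1)$ and $u_0=M1_{E_1}$.
Let $g$ minimize $\En$ among the $[0,1]$-valued functions in $\HH$ that equal $0$ on $E_0$ and $1$ on $E_1$.
A minimizer exists by weak compactness.

By \eqref{eq:bounded}, $0\le r_t\le M$.
So, for $\epsilon>0$, the function $g+\epsilon(g-r_t/M)$ is at least $1$ on $E_1$ and at most $0$ on $E_0$.
Its truncation to $[0,1]$ is admissible, and truncation does not increase $\En$.
Letting $\epsilon\to0$ gives
\[
\En(g,r_t)\le M\En(g)\le13\lambda_{\mathrm P}.
\]
By \eqref{eq:weak}, $q_t(E_0)\le1-q_t[g]\le13\lambda_{\mathrm P}t$.
The claim follows from $\nu_t\le Kq_t$ and $\pi(E_0)\ge1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $F(y)=y-y^3/3$ for $0\le y\le1$, and $F(y)=2/3$ for $y\ge1$.
This function is concave, and $\frac23(y\wedge1)\le F(y)\le y\wedge1$.
Define
\[
m_t(s):=s\,\pi[F(u_t/s)],
\]
a smoothed version of the mass of $q_t$ at levels $u_t\le s$.
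Then $1-m_t(s)=q_t[\theta(s/u_t)]$, where
\[
\theta(\xi)=1-\frac{2\xi}3\quad(\xi\le1),\qquad\theta(\xi)=\frac1{3\xi^2}\quad(\xi\ge1).
\]
The quantity $m_t(s)$ is nondecreasing in both $s$ and $t$, and $m_t(s)/s$ is nonincreasing in $s$.

One checks directly that $e^{-2\xi}\le\theta(\xi)\le(1+\xi/3)^{-2}$.
Also, $(1+\sum_i\xi_i)^{-2}\ge\frac19\prod_i(1+\xi_i/3)^{-2}$ for $\xi_i\ge0$.
By independence of the samples,
\begin{equation}\label{eq:rank}
\phi_t(2s)\le1-m_t(s),\qquad\Phi_t'(s)\ge\frac K9\big(1-m_t(s)\big)^{K-1}.
\end{equation}

The next lemma is the main estimate.
It moves the level $s$ with time, much as the exponent is moved in the proof of hypercontractivity by \citet{Gross}.

\begin{lemma}\label{lem:level}
Assume $\mathrm{LSI}(\lambda)$. Let $\delta\in(0,1)$ and $h>0$ satisfy $m_0(\delta e^h)\ge\delta$. Put
\[
\kappa=\frac{\lambda K(1-\delta)^{K-1}}{27},\qquad s_t=\delta\exp\big(he^{-\kappa t}\big).
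\]
Then $m_t(s)\ge\delta-3\delta^2/s$ for all $t\ge0$ and $s\ge s_t$.
The hypothesis on $h$ always holds with $h=5H/(1-\delta)$.
\end{lemma}

\begin{proof}
Let $\Psi(t)=m_t(s_t)+3\delta^2/s_t$.
This function is locally absolutely continuous, and $\Psi(0)\ge\delta$.
We show that $\Psi'\ge0$ almost everywhere on $\{\Psi<\delta\}$, which implies $\Psi\ge\delta$ at all times.

At such a time, write $s=s_t$, $y=u_t/s$, $f=(y\wedge1)^{3/2}$ and $Z=\pi[f^2]$. Then
\[
F(y)-yF'(y)=\tfrac23f^2,\qquad-F''(y)|\nabla y|^2=\tfrac89|\nabla f|^2,\qquad\dot s=-\kappa s\log(s/\delta).
\]
Since $m_t(s)<\delta$, concavity and \eqref{eq:rank} give $\Phi_t'(u_t)\ge\Phi_t'(s)\ge3\kappa/\lambda$ on $\{y<1\}$.
The chain rule applied to $y$, followed by $\mathrm{LSI}(\lambda)$, yields
\begin{align*}
\Psi'&=\tfrac89\,s\,\pi\big[\Phi_t'(u_t)|\nabla f|^2\big]+\dot s\Big(\tfrac23Z-\frac{3\delta^2}{s^2}\Big)\\
&\ge\kappa s\Big[\tfrac43\Ent(f^2)-\Big(\tfrac23Z-\frac{3\delta^2}{s^2}\Big)\log\frac s\delta\Big].
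\end{align*}
If $Z\le9\delta^2/(2s^2)$, this is nonnegative.
Otherwise, apply Jensen's inequality under the probability measure $f^2\pi/Z$, and use $\pi[y\wedge1]\le3\delta/(2s)$:
\[
\frac{\Ent(f^2)}Z\ge-\frac32\log\pi\big[(f^2/Z)^{1/3}\big]=\frac12\log\frac{Z}{\pi[y\wedge1]^3}\ge\frac12\log\frac s\delta.
\]
So $\Psi'\ge0$ in this case too.

Any $s\in[s_t,s_0]$ equals $s_{t'}$ for some $t'\le t$, and then $m_t(s)\ge m_{t'}(s_{t'})\ge\delta-3\delta^2/s$.
For $s\ge s_0$, we have $m_t(s)\ge m_0(s_0)\ge\delta$.

For the last assertion, note that $\theta(s/u)\log s\le\log_+u+1/(6e)$ when $s>1$, and that $q_0[\log_+u_0]\le H+1/e$.
Hence $1-m_0(s)\le2H/\log s$.
If $\delta\ge1/2$, this gives $m_0(e^{2H/(1-\delta)})\ge\delta$.
If $\delta<1/2$, it gives $m_0(2\delta e^{4H})\ge2\delta\,m_0(e^{4H})\ge\delta$.
In both cases the level used is at most $\delta e^{5H/(1-\delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
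\emph{Step 1: a bound independent of $K$.}
Concavity gives $v\Phi_t'(v)\le\Phi_t(v)$. By $\mathrm{LSI}(\lambda)$,
\[
2\lambda\,\KL(\nu_t\|\pi)\le\pi\big[|\nabla r_t|^2/r_t\big]\le\pi\big[\Phi_t'(u_t)|\nabla u_t|^2/u_t\big],
\]
where the integrals are over $\{u_t>0\}$.
Apply \eqref{eq:chain} to $(v+\epsilon)\log(v+\epsilon)$ and let $\epsilon\to0$.
This shows that the time integral of the right side is at most $H$.
Also, $\KL(\nu_t\|\pi)\le H$ by \eqref{eq:sandwich}. Thus
\[
\int_0^T\KL(\nu_t\|\pi)\,dt\le H\min\{T,1/(2\lambda)\}.
\]
This proves \eqref{eq:average} when $K<8$ or $\log(1+\lambda KT)\ge K$.
For $K=1$, it also proves \eqref{eq:last}, because $\KL(q_t\|\pi)$ is nonincreasing.
From now on, $K\ge2$.

\emph{Step 2: the lower tail of the total weight.}
Fix $t$ and put $\tau=\lambda Kt$.
Draw the samples from $q_t$, and let $\xi$ and $J$ be standard exponential variables independent of them.
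Put $Y=K\xi/S_K$, so that $\Pr(Y>y)=\phi_t(y/K)^K$. By \eqref{eq:frullani},
\begin{equation}\label{eq:gapY}
D_K(q_t)=\int_0^\infty\big(\Pr(Y>y)-e^{-y}\big)\frac{dy}y.
\end{equation}
For $j\ge0$, define the positive, continuous and increasing functions
\[
A(j)=\log\big(6(1+j)^2\big)+\frac jK,\qquad
B(j)=5He^{j/K}\exp\Big(-\frac\tau{27}e^{-j(K-1)/K}\Big).
\]
For $j>0$, apply Lemma~\ref{lem:level} with $\delta=1-e^{-j/K}\le j/K$ and $h=5H/(1-\delta)$. Then $s_t=\delta e^{B(j)}$.
The level $s=e^{A(j)+B(j)}/(2K)$ satisfies $s\ge s_t$ and $3\delta^2/s\le(1-\delta)/K$.
By \eqref{eq:rank},
\[
\Pr(Y>2Ks)\le(1-\delta)^K(1+1/K)^K\le e^{1-j}.
\]
Writing $A=A(J)$ and $B=B(J)$, we conclude that
\begin{equation}\label{eq:dominate}
\Pr(\log Y>\ell)\le e\,\Pr(A+B>\ell)\qquad\text{for all }\ell\in\R.
\end{equation}
We have $\E A\le C$. The substitution $\omega=e^{-j(K-1)/K}$ gives
\[
\E B=\frac{5HK}{K-1}\int_0^1e^{-\tau\omega/27}\,d\omega\le\frac{CH}{1+\tau}.
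\]
Hence \eqref{eq:gapY} yields
\begin{equation}\label{eq:coarse}
D_K(q_t)\le1+\E\log_+Y\le C+\frac{CH}{1+\tau}.
\end{equation}

Now suppose that $K\ge8$ and $\tau\ge e^3H$, and put $y_*=(\tau/H)^{1/3}\ge e$.
Since $6/K\le3/4$, we have $\E[Ae^{6A}]\le C$.
We use the two inequalities
\begin{gather*}
\Pr(A+B>\log y)\le\Pr(A>\log y-1)+\E B,\\
(A+B)1_{A+B>\log y_*}\le2B+2Ae^{6A}y_*^{-3}.
\end{gather*}
Together with \eqref{eq:dominate}, they give
\begin{equation}\label{eq:tails}
\Pr(Y>y)\le Cy^{-3}\quad(0<y\le y_*),\qquad\E\big[\log Y\,1_{Y>y_*}\big]\le\frac{CH}\tau.
\end{equation}
In particular, $\beta:=\Pr(Y>y_*)\le CH/\tau$.
Fix a universal constant $C_0\ge e^3$ such that $\beta\le1/2$ whenever $\tau\ge C_0H$.

\emph{Step 3: splitting the resampled law.}
We claim that, for $K\ge8$ and $\tau\le e^K$,
\begin{equation}\label{eq:pointwise}
\KL(\nu_t\|\pi)\le\frac{CH}{1+\tau}+C\Var\big(b(u_t)\big).
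\end{equation}
For $\tau\le C_0H$, this follows from \eqref{eq:sandwich} and \eqref{eq:coarse}.
Otherwise, put $s_*=y_*/K$, $r^{(1)}=\Phi_t^{\le s_*}(u_t)$ and $r^{(2)}=\Phi_t^{>s_*}(u_t)$.
By \eqref{eq:split}, their means are $1-\beta$ and $\beta$.
Since $\Ent$ is convex and homogeneous,
\[
\KL(\nu_t\|\pi)\le\Ent(r^{(1)})+\Ent(r^{(2)}).
\]

For the first term, \eqref{eq:tails} and $3(1-1/K)\ge21/8>2$ give
\[
0\le(\Phi_t^{\le s_*})'(v)\le\min\Big\{K,\ \frac1{Kv^2}\int_0^{y_*}y\,\Pr(Y>y)^{1-1/K}dy\Big\}\le CKb(v)^2=C|b'(v)|.
\]
So $r^{(1)}$ is a $C$-Lipschitz function of $b(u_t)$. Consequently,
\[
\Ent(r^{(1)})\le\frac{\Var(r^{(1)})}{1-\beta}\le C\Var(b(u_t)).
\]

For the second term, we use a tilted form of the augmented-space argument of \citet{DS}.
Conditionally on $Y>y_*$, the samples are independent with density $q^*=q_te^{-s_*w}/\beta^{1/K}$.
Consider the probability densities
\[
Q=K\frac{w(z_K)}{S_K}\prod_{i\le K}q^*(z_i),\qquad P=\pi(z_K)\prod_{i<K}q^*(z_i).
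\]
Their $z_K$-marginals are $r^{(2)}\pi/\beta$ and $\pi$, and $Q/P\le K/(\beta^{1/K}S_K)$.
By symmetry, the law of $S_K$ under $Q$ is its conditional law given $Y>y_*$.
The data processing inequality gives
\begin{align*}
\Ent(r^{(2)})\le\beta\,\KL(Q\|P)&\le\frac\beta K\log\frac1\beta+\E\Big[\log\frac K{S_K}\,1_{Y>y_*}\Big]\\
&\le\frac\beta K\log\frac1\beta+\E\big[(1+\log Y)1_{Y>y_*}\big].
\end{align*}
The last step uses $K/S_K=Y/\xi$ and $\E[\log\xi\mid\xi>a]\ge\E\log\xi>-1$ for every $a\ge0$.
Finally,
\[
\beta\log(1/\beta)\le\beta\log\tau+1/\tau\le K\beta+1/\tau.
\]
By \eqref{eq:tails}, $\Ent(r^{(2)})\le CH/\tau$. This proves \eqref{eq:pointwise}.

\emph{Step 4: proof of \eqref{eq:average}.}
Write $b_t=b(u_t)$ and $N(t)=\pi[b_t^2]\le1$.
We have $(b^2)'=-2Kb^3$, $(b^2)''=6K^2b^4$ and $\Phi_t'\ge Kb^2$.
So \eqref{eq:chain} and the Poincar\'e inequality give
\begin{equation}\label{eq:N}
-N'(t)\ge\tfrac32K\,\En(b_t^2)\ge\lambda K\Var(b_t^2).
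\end{equation}
Moreover,
\[
\Var(b_t^2)=\pi\big[(b_t-\sqrt N)^2(b_t+\sqrt N)^2\big]\ge N\Var(b_t).
\]
Hence $\Var(b_t)\le\min\{N,\,-N'/(\lambda KN)\}$.
Use the second bound while $N\ge1/(1+\lambda KT)$, and the first bound afterwards:
\[
\int_0^T\Var(b_t)\,dt\le\frac{\log(1+\lambda KT)}{\lambda K}+\frac T{1+\lambda KT}\le\frac{2\log(1+\lambda KT)}{\lambda K}.
\]
Integrating \eqref{eq:pointwise} now proves \eqref{eq:average} in the cases left open by Step~1.

\emph{Step 5: proof of \eqref{eq:last}.}
Let $\tau=\lambda KT$ and $n=\min\{K,\log\tau\}$.
By \eqref{eq:coarse}, we may assume that $\tau\ge C_0H$ and $n\ge n_0$, where $n_0\ge72$ is a large universal constant.

Apply Lemma~\ref{lem:level} with $\delta=n/(4K)$ and $h=5H/(1-\delta)$.
Then $(1-\delta)^{K-1}\ge e^{-n/2}\ge\tau^{-1/2}$, so
\[
he^{-\kappa T/2}\le7\tau e^{-\sqrt\tau/54}\le1.
\]
For $t\ge T/2$, we therefore have $\pi[u_t\wedge6\delta]\ge m_t(6\delta)\ge\delta/2$.
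This implies $\pi(u_t\ge\delta/4)\ge1/24$, and $b_t\le16/n$ on that set.
By \eqref{eq:N},
\[
-N'\ge\frac{\lambda K}{24}\Big(N-\frac{256}{n^2}\Big)_+^2\qquad\text{on }[T/2,T].
\]
Thus $N(T)\le256/n^2+48/\tau$, which gives $\pi[b_T]\le18/n$.

From $1-e^{-a}\ge a/(1+a)$, we obtain
\[
K\big(1-\phi_T(y/K)\big)\ge y\,\pi\Big[\frac{Ku_T}{Ku_T+y}\Big]\ge y-y(1+y)\,\pi[b_T].
\]
For $y\le n/72$, we have $18(1+y)/n\le1/2$, and hence
\[
\Pr(Y>y)-e^{-y}\le\frac{18y(1+y)}n\,e^{-y/2}.
\]
This range contributes at most $C/n$ to \eqref{eq:gapY}.
By \eqref{eq:tails}, the range $y\ge n/72$ contributes at most $C/n^3+CH/\tau$.
This proves \eqref{eq:last}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:speed}
Let $f\in C^2(\R^d)$ be bounded, with $\nabla f$ supported in a compact set $W$. For all $s>0$ and $t\ge0$,
\[
\big|q_t[f]-q_0[f]\big|\le t\,\|\mathcal Lf\|_\infty\big(Ks\,\pi(W)+\phi_0(s)^K\big).
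\]
\end{lemma}

\begin{proof}
By \eqref{eq:weak} and integration by parts, $\frac d{dt}q_t[f]=\nu_t[\mathcal Lf]$.
By \eqref{eq:split}, $\nu_t(W)\le Ks\,\pi(W)+\phi_t(s)^K$.
It remains to recall that $\phi_t(s)\le\phi_0(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After rescaling space and time, we may take $\lambda=1$.

(a) Choose $R$ with $\pi([R,\infty))=e^{-H}$, and let $u_0=e^H1_{[R,\infty)}$.
All limits are as $H\to\infty$, with $K$ and $T$ fixed. Put
\[
\tau=KT,\qquad\delta=\tfrac12\min\Big\{1,\frac{\log(2+\tau)}K\Big\},\qquad h=H+\log\tfrac32.
\]
Since $m_0(s)=\frac23se^{-H}$ for $s\le e^H$, we have $m_0(\delta e^h)=\delta$. So Lemma~\ref{lem:level} applies.

Let $\vartheta=e^{-\kappa T}$. Then $\log s_T=(\vartheta+o(1))H$, and
\[
q_T(u_T\le Hs_T)\ge\pi[u_T\wedge s_T]-1/H\ge m_T(s_T)-1/H\ge\delta-o(1).
\]
Because $u_T\le e^H$, it follows that
\[
\KL(q_T\|\pi)\le\big(1-\delta(1-\vartheta)+o(1)\big)H.
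\]
The inequality $W_2(\mu,\pi)^2\le2\KL(\mu\|\pi)$ of \citet{Talagrand} implies $\mu[z^2]^{1/2}\le1+\sqrt{2\KL(\mu\|\pi)}$.
Since $q_0[z^2]\ge R^2=(2+o(1))H$, we obtain
\[
q_0[z^2]-q_T[z^2]\ge\big(2\delta(1-\vartheta)-o(1)\big)H.
\]
Testing \eqref{eq:weak} with $z^2$ gives $\frac d{dt}q_t[z^2]=2-2\nu_t[z^2]$.
Talagrand's inequality also gives $\nu_t[z^2]\le2+4\KL(\nu_t\|\pi)$.
Therefore
\[
\int_0^T\KL(\nu_t\|\pi)\,dt\ge\big(\tfrac14\delta(1-\vartheta)-o(1)\big)H.
\]
Finally, $(1-\delta)^{K-1}\ge e^{-2\delta K}\ge1/(2+\tau)$, so $1-\vartheta\ge c\tau/(2+\tau)$.
Treating $\tau\le1$ and $\tau\ge1$ separately gives $\delta(1-\vartheta)\ge c\min\{1,\log(1+\tau)/K\}$.

(b) For $\rho\in(0,1)$, let $q_0=(1-\rho)\pi+\rho\,\pi(\cdot\mid z\ge3R)$.
Since $w\ge1$ on $\{z<3R\}$,
\begin{equation}\label{eq:phi0}
\phi_0(s)\le\rho+e^{-9R^2/2}+e^{-s}.
\end{equation}
Fix a smooth $\chi$ with $0\le\chi'\le1$ that equals $0$ on $(-\infty,1]$ and $1$ on $[3,\infty)$.
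Put $f(z)=\chi(z/R)$ and $W=[R,3R]$.
Then $\|\mathcal Lf\|_\infty\le3+C/R^2$ and $\pi(W)\le e^{-R^2/2}$.

Choose $\rho$ by $\rho^{K-1}=1/(1+6KT)$, take $s=R$, and let $R\to\infty$.
Lemma~\ref{lem:speed} gives
\[
q_T([R,\infty))\ge\rho-3T\rho^K-o(1)\ge\rho\Big(1-\frac1{2K}\Big)-o(1).
\]
If all $K$ samples lie in $[R,\infty)$, then so does the resampled one. Hence $\nu_T([R,\infty))\ge\rho^K/2-o(1)$.
Data processing gives
\[
\KL(\nu_T\|\pi)\ge\nu_T([R,\infty))\,R^2/2-\log2\ge(\rho^K/4-o(1))R^2.
\]
Meanwhile $\KL(q_0\|\pi)=(9\rho/2+o(1))R^2$.
The ratio is eventually at least $\rho^{K-1}/20$, which proves (b).

(c) Use the same construction with $\rho=1/2$, $R=2\sqrt K$ and $s=K$.
Then $\KL(q_0\|\pi)\le CK$.
By \eqref{eq:phi0}, $Ks\,\pi(W)+\phi_0(s)^K\le C2^{-K}$.
Lemma~\ref{lem:speed} gives $q_t([R,\infty))\ge1/2-Ct2^{-K}$, whereas $\pi([R,\infty))\le e^{-2}<1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mode}}

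\begin{proof}
Here $V'(z)=z-R\tanh(Rz)$.
The density $q_0$ is bounded and compactly supported, so $q_0\in\Q$.

\emph{The IW-ELBO flow.}
Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[0,3]$ and equals $1$ on $[1/2,2]$.
Put $f(z)=\chi(z/R)$ and $W=[0,R/2]\cup[2R,3R]$. Then $q_0[f]=0$.
Since $|V'|\le4R$ on $W$, we have $\|\mathcal Lf\|_\infty\le C$.
The set $W$ is at distance at least $R/2$ from both means, so $\pi(W)\le e^{-R^2/8}=e^{-2K}$.

On $[-R-1,-R]$, which carries half of $q_0$, the weight $\pi/q_0$ is at least $1/5$. Hence
\[
\phi_0(5K)^K\le2^{-K}(1+e^{-K})^K\le2\cdot2^{-K}.
\]
Lemma~\ref{lem:speed} with $s=5K$ gives $q_t([R/2,2R])\le Ct2^{-K}$.
The claim follows from $\nu_t\le Kq_t$.

\emph{The ELBO flow.}
This flow is the law of $dZ_t=-V'(Z_t)\,dt+\sqrt2\,d\mathsf B_t$, where $\mathsf B$ is a Brownian motion.
Start at a point of $[4R,4R+1]$, and compare with $dX_t=(R-X_t)\,dt+\sqrt2\,d\mathsf B_t$ started at the same point.
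Each $X_t$ is Gaussian with mean at least $R$ and variance at most $1$.
By Girsanov's theorem, the KL divergence of the law of $X$ from that of $Z$ on $[0,T]$ is
\[
\frac{R^2}4\int_0^T\E\big[(1-\tanh(RX_t))^2\big]dt\le TR^2\big(e^{-2R^2}+e^{-R^2/8}\big),
\]
where we split according to whether $X_t\ge R/2$.

For $T=2\log R=\log(16K)$, this bound tends to zero, and $X_T\sim\mathcal N(R+O(1/R),\,1-R^{-4})$.
By Pinsker's inequality, the law of $Z_T$ is within $o(1)$ of $\mathcal N(R,1)$ in total variation, uniformly in the starting point.
The same argument for starting points in $[-R-1,-R]$ gives $\mathcal N(-R,1)$.
Hence $\TV(\tilde q_T,\pi)\to0$, and this distance is nonincreasing in time.
\end{proof}

\end{document}
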